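# Sharp Wasserstein Guarantees for Progressive Self-Distillation and Shortcut Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive self-distillation trains a one-step generator by requiring one long jump along a flow to agree with two shorter jumps. Boffi, Albergo and Vanden-Eijnden left open whether this loss controls the Wasserstein error of the generator. We settle the question. Under the hypothesis used for other distillation losses, no such guarantee holds. If the model is $L$-Lipschitz in space and Lipschitz in time, a guarantee does hold, and we determine the optimal exponent of the loss. The dependence on $L$ is governed by where jumps are split. Uniformly random splits amplify velocity errors by $\Theta(L)$. Midpoint splits, as used in shortcut models, amplify them by $L^{\frac12\log_2L+O(1)}$, where the previous bound was exponential in $L$. Matching lower bounds hold for standard Gaussian data in dimension $O(\log^2L)$.

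## 1. Introduction

Flow and diffusion models generate samples by integrating an ordinary differential equation, which takes many network evaluations. Flow map models learn its solution operator and can sample in one evaluation. A popular training rule asks that a jump from time $s$ to time $t$ agree with two jumps through an intermediate time $u$. This rule underlies progressive distillation [9], shortcut models [6] and progressive self-distillation (PSD) [1].

What does a small value of this loss certify? Boffi, Albergo and Vanden-Eijnden [1] give Wasserstein bounds for their Lagrangian and Eulerian losses. They report being "unable to obtain a similar guarantee for PSD due to issues of compounding errors and distribution shift", and they believe the difficulty is fundamental. The second jump is evaluated at the output of the first, which need not resemble the data on which the second jump was trained.

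In this work, we determine the cost of this distribution shift. Table 1 summarizes the results.

**Table 1.** Worst-case behavior of models with spatial Lipschitz constant $L$ and bounded time regularity. Every entry has matching upper and lower bounds. The last two columns take the instantaneous velocity to be exact.

| PSD loss | Amplification of velocity error | Error at loss $\varepsilon$, fixed $L$ | Loss that certifies constant accuracy |
|---|---|---|---|
| Uniform split | $L$ | $\varepsilon^{1/4}$ | $L^{-3}$ |
| Unnormalized | $L$ | $\varepsilon^{1/5}$ | $L^{-3}$ |
| Midpoint split | $L^{\frac12\log_2L+O(1)}$ | $\varepsilon^{1/4}$ | $L^{-\frac32\log_2L+O(1)}$ |

Our contributions are the following.

- **The amplification of every merge plan.** For any order of merging steps, an explicit product characterizes the worst-case amplification, up to rescaling $L$ by a universal constant (Section 4).
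- **Wasserstein guarantees for PSD.** We prove dimension-free bounds for all three continuous-time PSD losses of [1] (Section 5).
- **Matching lower bounds.** We show that both regularity assumptions are needed, that the exponents are optimal, and that midpoint splits are superpolynomially worse than uniform splits (Section 6).

## 2. Related work

**Guarantees for distillation.** The Lagrangian and Eulerian losses are analyzed in [1, 2]. The bounds in [1] depend only on the loss and on the Lipschitz constant of the learned instantaneous velocity. Analyses of consistency models [4, 11] telescope along a trajectory using the Lipschitz constant of the student. Lin et al. [8] bound the error of shortcut-type models by bias and variance terms.

The closest result is due to Espinosa-Dice et al. [5]. They consider a shortcut model on a dyadic grid whose residual is small at every grid interval. They prove a Wasserstein bound with prefactor $e^{3L/2}/L$, simultaneously for all numbers of sampling steps. Our Lemma 4.1 is the same kind of triangle inequality as in [4, 5, 11]. For one-step generation, we replace the exponential prefactor by a quasi-polynomial one and prove that this order is optimal.

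We use the merge plans of Gao and Li [7], who optimize them for linear models. Their nonlinear bound for a two-stage merge retains an explicit distribution-shift term.

**Lower bounds from distribution shift.** Behavior away from the training distribution drives lower bounds for imitation learning [10] and for discretized diffusion samplers [12]. Our constructions hide a signal in a small high-frequency perturbation. Chu et al. [3] observed empirically that CycleGAN satisfies its cycle-consistency loss in this way.

## 3. Background

We define flow maps in Section 3.1 and the PSD losses in Section 3.2. Throughout, $|\cdot|$ is the Euclidean norm or the length of an interval, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant.

### 3.1. Flow maps

Let $b$ be a velocity field transporting noise $\rho_0$ to data $\rho_1$ on $\mathbb R^d$ through marginals $\rho_t$. Its trajectories satisfy
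$$Y_t=Y_0+\int_0^t b_\tau(Y_\tau)\,d\tau,\qquad Y_t\sim\rho_t.$$
We assume that $\|Y_0\|$ and $\int_0^1\|b_t(Y_t)\|^2dt$ are finite. A *model* is a jointly measurable family
$$X_{s,t}(x)=x+(t-s)v_{s,t}(x),\qquad 0\le s\le t\le1.$$
Its error on $I=[s,t]$ is $D(I)=D(s,t)=\|X_{s,t}(Y_s)-Y_t\|$. Its one-step Wasserstein error is
$$\mathcal W=W_2\big((X_{0,1})_\#\rho_0,\rho_1\big)\le D(0,1).$$

**Definition 3.1 (Regular model).** A model is *$(L,K)$-regular* if every $v_{s,t}$ is $L$-Lipschitz and $V(s,t)=v_{s,t}(Y_s)$ satisfies
$$\|V(s,t)-V(s',t')\|\le K\big(|s-s'|+|t-t'|\big).$$

For example, if $v$ is $K_0$-Lipschitz in each time argument and $\|b_t(Y_t)\|\le B$, one may take $K=K_0+LB$.

All lower bounds use the *Gaussian instance*. Here $\rho_0=\rho_1=\gamma=\mathcal N(0,I_d)$, and the interpolant is $\cos(\pi t/2)Z_0+\sin(\pi t/2)Z_1$ with independent endpoints. Then $\rho_t=\gamma$, $b\equiv0$ and $Y_t\equiv Y_0$.

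### 3.2. Progressive self-distillation

For $s<u<t$, define the residuals
$$r(s,u,t)=\big\|X_{s,t}(Y_s)-X_{u,t}(X_{s,u}(Y_s))\big\|,\qquad R(s,u,t)=\frac{r(s,u,t)}{t-s}.$$
Let $(s,t)$ be uniform on $\{0\le s<t\le1\}$, and let $u$ be uniform on $[s,t]$. The three losses of [1] are
$$\varepsilon_{\rm U}=\mathbb E\,R(s,u,t)^2,\qquad \varepsilon_{\rm M}=\mathbb E\,R\big(s,\tfrac{s+t}2,t\big)^2,\qquad \varepsilon_{\rm raw}=\iiint_{s<u<t}r^2\le\varepsilon_{\rm U}.$$
The last is the unnormalized loss by which PSD is defined there. The first two are its implemented versions, PSD-U and PSD-M. Each is paired with flow matching, whose excess loss is
$$\varepsilon_{\rm FM}=\int_0^1\|v_{t,t}(Y_t)-b_t(Y_t)\|^2dt.$$
For $H\subset[0,1]$, we write $F(H)=\int_H\|v_{t,t}(Y_t)-b_t(Y_t)\|\,dt$, so that $F(H)\le\sqrt{\varepsilon_{\rm FM}}$.

## 4. Error amplification along a merge plan

This section treats a finite family of jumps and does not use time regularity. Section 4.1 bounds the amplification, Section 4.2 constructs watermarks, and Section 4.3 uses them to show that the bound is attained.

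### 4.1. The gain of a merge plan

**Lemma 4.1 (Merge inequality).** If $v_{u,t}$ is $L$-Lipschitz, then
$$D(s,t)\le r(s,u,t)+\big(1+L(t-u)\big)D(s,u)+D(u,t).\tag{1}$$

*Proof of Lemma 4.1.* Insert $X_{u,t}(X_{s,u}(Y_s))$ and $X_{u,t}(Y_u)$ between $X_{s,t}(Y_s)$ and $Y_t$. Then use $\operatorname{Lip}(X_{u,t})\le1+L(t-u)$. ∎

Only the error of the earlier jump is amplified, so the order of merges matters.

**Definition 4.2 (Merge plan and gain).** A *merge plan* $\mathcal P$ is a finite binary tree of intervals. Each internal node $[s,t]$ has an *early child* $[s,u]$ and a *late child* $[u,t]$. The local error $r_I$ is $r(s,u,t)$ at an internal node and $D(I)$ at a leaf.

The root has *gain* $1$. A late child has the gain of its parent. An early child with sibling $J$ has the gain of its parent multiplied by $1+L|J|$. We write $A_I(L)$ for the gain of $I$ and $A_{\mathcal P}(L)=\max_IA_I(L)$.

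If every $v_{s,t}$ is $L$-Lipschitz, iterating (1) gives
$$D(\text{root})\le\sum_{I\in\mathcal P}A_I(L)\,r_I\le A_{\mathcal P}(L)\sum_{I\in\mathcal P}r_I.\tag{2}$$

Consider $N$ equal steps on $[0,1]$. If every early child is a leaf, the gain is at most $1+L$. This is the sequential consistency plan of [7]. If every late child is a leaf, the gain is $(1+L/N)^{N-1}$. The balanced plan has gain at most
$$\kappa(L)=\prod_{j\ge1}\big(1+L2^{-j}\big).$$
For $L\ge2$, each factor with $j\le\log_2L$ lies in $[L2^{-j},2L2^{-j}]$, and the remaining factors have product at most $e^2$. Hence
$$\kappa(L)=L^{\frac12\log_2L+O(1)}.\tag{3}$$

### 4.2. Watermarks on Gaussian space

We need maps that move points by $O(\lambda)$, yet send every typical Gaussian point a distance $\Omega(\lambda)$ from all typical points. Index the coordinates by $0,\dots,d-1$, and let $e_0$ be the first basis vector.

**Lemma 4.3 (Watermarks).** Let $a\in(0,1]$, $p\in(0,\frac12]$ and $\lambda_*=2^{-k_*}$ for an integer $k_*\ge0$. Suppose $d\ge Ca^{-2}\log((k_*+2)/p)$. There is a closed set $G$, invariant under translations along $e_0$, with $\gamma(G)\ge1-p$. There are also maps $S_\lambda=\mathrm{id}+w_\lambda$ for $\lambda\in[0,1]$, with $w_0=0$, such that:

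1. Coordinate $0$ of $w_\lambda$ equals $\lambda$, and $\operatorname{Lip}(w_\lambda)\le\frac a2\min(1,\lambda/\lambda_*)$.
2. For $\lambda\le\mu$, we have $\sup|w_\mu-w_\lambda|\le4(\mu-\lambda)$. If $\lambda>0$, then also $\operatorname{Lip}(w_\mu-w_\lambda)\le2(\mu-\lambda)/\lambda$.
3. For $\lambda\le\lambda_*$, $S_\lambda$ is the time-$\lambda$ flow of a field $\xi$ with $\sup|\xi|\le2$ and $\operatorname{Lip}(\xi)\le1/\lambda_*$.
4. For $x\in G$ and $\lambda\ge\lambda_*/2$, we have $\operatorname{dist}(S_\lambda x,G)\ge c_0\lambda$, where $c_0=1/13000$.

*Proof of Lemma 4.3.* Let $\psi_\tau$ be the flow on $\mathbb R$ of $\dot z=\frac a{8\pi}\sin2\pi z$. Each $\psi_\tau$ is odd, increasing, and commutes with integer shifts. For $0\le\tau\le1$,
$$\operatorname{Lip}(\psi_\tau-\mathrm{id})\le e^{a\tau/4}-1\le a\tau/2,\qquad |\partial_\tau\partial_z\psi_\tau|\le1.$$
Up to time $1$, a trajectory starting at $z\in[0,\frac16]$ stays in $[z,\frac14]$, where $\sin2\pi y\ge4y$. Thus
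$$\psi_\tau(z)\ge\Big(1+\frac{a\tau}{2\pi}\Big)z\qquad(0\le z\le\tfrac16).\tag{4}$$

Put $\bar d=d-1$ and $\delta_k=2^{-k}/(a\sqrt{\bar d})\le1$. Define the flows
$$\Psi^k_\tau(x)=\big(x_0+2^{-k}\tau,\ \delta_k\psi_\tau(x_1/\delta_k),\dots,\delta_k\psi_\tau(x_{\bar d}/\delta_k)\big),$$
which have speed at most $1.01\cdot2^{-k}$. Set $S_{2^{-k}}=\Psi^k_1$ for $0\le k\le k_*$, and interpolate linearly in $\lambda$ between consecutive powers of two. For $\lambda\le\lambda_*$, set $S_\lambda=\Psi^{k_*}_{\lambda/\lambda_*}$.

Items 1 and 3 follow directly. On an interpolation interval $[2^{-k-1},2^{-k}]$,
$$\partial_\lambda w_\lambda=2^{k+1}\big(w_{2^{-k}}-w_{2^{-k-1}}\big).$$
This has norm at most $4$ and Lipschitz constant at most $2^{k+1}\le2/\lambda$. The bounds $4$ and $2/\lambda$ also hold for $\lambda<\lambda_*$. Integrating in $\lambda$ gives item 2.

For item 4, choose $0\le k\le k_*$ with $\lambda\in[2^{-k-1},2^{-k}]$. On each coordinate $i\ge1$, $S_\lambda$ acts by $x_i\mapsto\delta_kq(x_i/\delta_k)$. If $k<k_*$, then $q(z)$ is a convex combination of $\psi_1(z)$ and $\psi_1(2z)/2$. If $k=k_*$, then $q=\psi_\tau$ with $\tau\ge\frac12$. In both cases $q$ is odd, increasing, and commutes with integer shifts, so it fixes $0$ and $\frac12$. By (4), $q(z)\ge(1+a/13)z$ on $[0,\frac1{12}]$.

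Let $\langle z\rangle=\operatorname{dist}(z,\mathbb Z)$, and define
$$\varphi(z)=\big(\tfrac1{12}-\langle z\rangle\big)_+,\qquad \varphi^-(z)=\big(\tfrac1{12}-(1+\tfrac a{13})\langle z\rangle\big)_+.$$
Then $\varphi\circ q\le\varphi^-\le\varphi$, and $\int_0^1(\varphi-\varphi^-)=\frac{a}{144(13+a)}\ge\frac a{2016}$. For $Z\sim\mathcal N(0,1)$, the Fourier series of the density of $Z/\delta_k$ modulo $1$ bounds that density below by $1-2\sum_{j\ge1}e^{-2\pi^2j^2}\ge\frac12$. Therefore
$$\mathbb E\varphi(Z/\delta_k)-\mathbb E\varphi^-(Z/\delta_k)\ge3c_0a.$$

Let $\Phi_k(x)$ and $\Phi_k^-(x)$ be the averages of $\varphi(x_i/\delta_k)$ and $\varphi^-(x_i/\delta_k)$ over $1\le i\le\bar d$. Define $G$ by the conditions
$$\Phi_k(x)\ge\mathbb E_\gamma\Phi_k-c_0a,\qquad \Phi_k^-(x)\le\mathbb E_\gamma\Phi_k^-+c_0a\qquad(0\le k\le k_*).$$
Hoeffding's inequality gives $\gamma(G^c)\le2(k_*+1)e^{-2c_0^2a^2\bar d}\le p$. For $x,x'\in G$,
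$$\Phi_k(x')-\Phi_k(S_\lambda x)\ge\Phi_k(x')-\Phi_k^-(x)\ge c_0a.$$
Since $\operatorname{Lip}(\Phi_k)\le1/(\delta_k\sqrt{\bar d})=a2^k$, we obtain $|x'-S_\lambda x|\ge c_02^{-k}\ge c_0\lambda$. ∎

A Lipschitz map can detect a watermark and replace it by a larger one. By item 1, $S_\lambda$ has a $2$-Lipschitz inverse. For $0<\lambda\le\mu\le1$, define
$$g_\lambda(y)=\min\Big(1,\frac{\operatorname{dist}(y,G)}{c_0\lambda}\Big),\qquad T_{\lambda,\mu}=S_\mu\circ S_\lambda^{-1}-\mathrm{id}=(w_\mu-w_\lambda)\circ S_\lambda^{-1}.$$
With $C_0=4+4/c_0$, item 2 gives
$$\sup|T_{\lambda,\mu}|\le4(\mu-\lambda),\qquad \operatorname{Lip}(g_\lambda T_{\lambda,\mu})\le C_0\frac{\mu-\lambda}\lambda.\tag{5}$$
The map $\mathrm{id}+g_\lambda T_{\lambda,\mu}$ fixes every point of $G$. If $\lambda\ge\lambda_*/2$, item 4 shows that it sends $S_\lambda x$ to $S_\mu x$ for every $x\in G$.

### 4.3. The gain is attained

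**Theorem 4.4 (Converse for every merge plan).** Let $L>0$, and let $\mathcal P$ be a plan with root $[0,1]$ and $N$ leaves, the shortest of length $\ell$. Put $A=A_{\mathcal P}(L/C_0)$ and $a=\min(1,L\ell)$. On the Gaussian instance with $d\ge Ca^{-2}\log(2NA)$, there are maps $(X_I)_{I\in\mathcal P}$ such that
$$\operatorname{Lip}(X_I-\mathrm{id})\le L|I|,\qquad \sum_{I\in\mathcal P}r_I\le\frac5A,\qquad \mathcal W\ge1.$$

*Proof of Theorem 4.4.* Apply Lemma 4.3 with $p=(24NA)^{-2}$ and $\lambda_*\in(\frac1{2A},\frac1A]$. Choose a node $I_*$ with $A_{I_*}(L/C_0)=A$. For each $J$ on the path from the root to $I_*$, set
$$\lambda_J=1/A_J(L/C_0),\qquad X_J=S_{\lambda_J}.$$
If such a $J$ is an early child with parent $P$ and sibling $J'$, set $X_{J'}=\mathrm{id}+g_{\lambda_J}T_{\lambda_J,\lambda_P}$. Let every other map be the identity. The Lipschitz bounds follow from item 1 of the lemma and from (5), because $\lambda_P/\lambda_J=1+L|J'|/C_0$.

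Consider an input in $G$. Every map off the path fixes it, so all local errors off the path vanish at this input. At a proper ancestor of $I_*$ where the path takes the late child, the parent and that child have the same map, so the residual vanishes. Where the path takes the early child $J$, its sibling sends $S_{\lambda_J}x$ to $S_{\lambda_P}x$, so the residual again vanishes. At $I_*$, the local error is at most $\sup|w_{1/A}|\le4/A$.

Outside $G$, every local error is pointwise at most $12$. There are fewer than $2N$ nodes, so $\sum_Ir_I\le4/A+24N\sqrt p=5/A$. Finally, $X_{0,1}=S_1$ shifts the mean of coordinate $0$ by $1$. ∎

**Corollary 4.5 (Shortcut models).** Consider the balanced plan with $N=2^n$ leaves and $L$-Lipschitz velocities. If $D(I)\le\Delta_0|I|$ at every leaf and $R\le\Delta_1$ at every internal node, then
$$\mathcal W\le\kappa(L)\,(\Delta_0+n\Delta_1).$$
Any prefactor depending only on $L$ that is valid for all $N$ and $d$ is at least $L^{\frac12\log_2L-C}$ for $L\ge C$.

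*Proof of Corollary 4.5.* The lengths at each depth sum to $1$, so (2) gives the upper bound. For the converse, take $N\in(L,2L]$ in Theorem 4.4. Then $A\ge\kappa(L/C_0)/e$, and one may take $\Delta_0=\Delta_1=5N/A$. Now use (3). ∎

Here $\Delta_0$ accounts for the velocity and discretization errors of the finest step. The hard instance has dimension $O(\log^2L)$. Its true flow is the identity, so all of the amplification comes from distribution shift.

## 5. Wasserstein guarantees in continuous time

A continuous-time loss controls residuals only on average. We therefore choose the merge plan at random, as part of the analysis. Section 5.1 treats short intervals, Section 5.2 the normalized losses, and Section 5.3 the unnormalized loss. Throughout this section, the model is $(L,K)$-regular.

### 5.1. Short intervals

**Lemma 5.1 (Leaves and trimming).** For intervals $I'\subset I$,
$$D(I)\le F(I)+K|I|^2,\tag{6}$$
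$$D(I)\le D(I')+F(I\setminus I')+2K|I|\big(|I|-|I'|\big).\tag{7}$$

*Proof of Lemma 5.1.* Write $I=[s,t]$ and $I'=[s',t']$. We have
$$X_{s,t}(Y_s)-Y_t=\int_I\big(V(s,t)-b_\tau(Y_\tau)\big)d\tau,$$
and $\|V(s,t)-V(\tau,\tau)\|\le K|I|$ for $\tau\in I$. This gives (6). For (7), use the same estimate on $I\setminus I'$. On $I'$, replace $V(s,t)$ by $V(s',t')$, at a total cost of at most $K|I|(|I|-|I'|)$. ∎

Let $\varepsilon$ be either $\varepsilon_{\rm U}$ or $\varepsilon_{\rm M}$. Write $\varepsilon(I)$ for the contribution to this loss from pairs $(s,t)$ with $[s,t]\subset I$. Over intervals with disjoint interiors, these contributions sum to at most $\varepsilon$.

**Lemma 5.2 (Local guarantee).** Every interval $I$ of length $\ell$ satisfies
$$D(I)\le e^{L\ell}\Big[F(I)+36\,\ell\,\big(K^2\varepsilon(I)\big)^{1/4}\Big].$$

*Proof of Lemma 5.2.* We show that for all $I$ and all $\eta>0$,
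$$D(I)\le e^{L\ell}\Big[F(I)+40K\eta\ell+8\ell\sqrt{\varepsilon(I)}/\eta\Big].$$
Taking the infimum over $\eta$ then gives the lemma. We use induction on the least integer $k\ge0$ with $\ell/\eta\le4(4/3)^k$. The case $k=0$ follows from (6).

Suppose $I=[s,t]$ and $\ell>4\eta$. Draw $s'$ uniformly from $[s,s+\eta]$ and $t'$ uniformly from $[t-\eta,t]$. For $\varepsilon_{\rm M}$, let $u$ be the midpoint of $[s',t']$. For $\varepsilon_{\rm U}$, draw $u$ uniformly from its middle third. This triple has density at most $3/(2\eta^2)$ with respect to the training law. Hence some outcome satisfies
$$R(s',u,t')\le\sqrt{3\varepsilon(I)/2}\,/\eta.$$

Trim $I$ to $[s',t']$ by (7), and split at $u$ by (1). The children have lengths $\ell_1,\ell_2\le2\ell/3$, with $\ell_1^2+\ell_2^2\le5\ell^2/9$. The induction hypothesis applies to them with parameter $0.9\eta$, since $\frac{2/3}{0.9}<\frac34$. Also $(1+L\ell_2)e^{L\ell_1}\le e^{L\ell}$.

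The resulting coefficient of $K\eta\ell$ is at most $4+0.9\cdot40=40$. By Cauchy–Schwarz, the coefficient of $\ell\sqrt{\varepsilon(I)}/\eta$ is at most $\sqrt{3/2}+\frac8{0.9}\cdot\frac{\sqrt5}3<8$. ∎

Suppose $m\ge L/2$, and consider at most $m$ intervals $I_i$ with disjoint interiors and lengths at most $2/m$. Lemma 5.2 and Hölder's inequality give
$$\sum_iD(I_i)\lesssim\sqrt{\varepsilon_{\rm FM}}+m^{-1/4}(K^2\varepsilon)^{1/4}.\tag{8}$$

### 5.2. Uniform and midpoint splits

**Theorem 5.3 (Guarantee for PSD-U and PSD-M).** Let $(\varepsilon,A)$ be either $(\varepsilon_{\rm U},1+L)$ or $(\varepsilon_{\rm M},\kappa(L))$. Every $(L,K)$-regular model satisfies
$$\mathcal W\lesssim A\sqrt{\varepsilon_{\rm FM}}+\big(K^2A^3\varepsilon\big)^{1/4}.$$

*Proof of Theorem 5.3.* It suffices to prove, for every $\eta>0$,
$$D(0,1)\lesssim A\sqrt{\varepsilon_{\rm FM}}+(K^2A^3\varepsilon)^{1/4}+K\eta+A^{3/2}\sqrt\varepsilon/\eta,\tag{9}$$
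and to optimize $\eta$. For $\eta>\frac14$, this follows from (6). Assume $\eta\le\frac14$.

*Midpoint splits.* Let $m\in[A,2A)$ be a power of two. Since $\kappa(L)\ge1+L/2$, we have $m\ge L/2$. Draw $(s,t)$ uniformly from $[0,\eta]\times[1-\eta,1]$, and use the balanced plan with $m$ leaves on $[s,t]$. Trimming costs at most $\sqrt{\varepsilon_{\rm FM}}+4K\eta$, and all gains are at most $A$.

The endpoints of a given node at depth $j$ are a linear function of $(s,t)$ with determinant $2^{-j}$. Their density is therefore at most $2^j/\eta^2$, so the expected value of $R$ at that node is at most $2^{j/2}\sqrt\varepsilon/\eta$. The lengths at each depth sum to at most $1$. Hence
$$\mathbb E\sum_{I\text{ internal}}r_I\lesssim\sqrt{m\varepsilon}/\eta.$$
Bound the leaves by (8) and apply (2). This gives (9).

*Uniform splits.* For an integer $m\ge1$, put $\theta=(1-\eta)/m$. Draw independently and uniformly
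$$s_0\in[0,\min(\eta,\theta)],\qquad s_i\in[i\theta,(i+1)\theta]\ \ (1\le i<m),\qquad t\in[1-\eta,1].$$
Trim to $[s_0,t]$, and split $[s_i,t]$ at $s_{i+1}$ for $0\le i\le m-2$. All internal nodes and the last leaf have gain $1$. The other leaves have gain at most $1+L$ and length at most $2/m$.

The triples $(s_i,s_{i+1},t)$ are uniform on boxes $Q_i$ with disjoint interiors. Two applications of Cauchy–Schwarz give
$$\mathbb E\sum_ir(s_i,s_{i+1},t)\le\Big(\varepsilon_{\rm raw}\sum_i\frac1{\operatorname{vol}Q_i}\Big)^{1/2}\lesssim\sqrt{\varepsilon_{\rm raw}}\Big(\frac{m^3}\eta+\frac m{\eta^2}\Big)^{1/2}.\tag{10}$$

Take $m=\lceil A\rceil$. Then (10) is $O(A^{3/2}\sqrt{\varepsilon_{\rm U}}/\eta)$. The last leaf has length at most $\theta+\eta$. If $\eta\le\theta$, bound all leaves by (8). Otherwise, (6) bounds the last leaf by $\sqrt{\varepsilon_{\rm FM}}+K\eta$, and (8) bounds the others. In both cases, (2) gives (9). ∎

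A uniform-split loss tests many merge plans at once, and the proof selects one of small gain. The midpoint loss tests only balanced plans.

### 5.3. The unnormalized loss

**Theorem 5.4 (Guarantee for unnormalized PSD).** With $A=1+L$, every $(L,K)$-regular model satisfies both
$$\mathcal W\lesssim A\sqrt{\varepsilon_{\rm FM}}+\big(K^4A^3\varepsilon_{\rm raw}\big)^{1/6}\qquad\text{and}\qquad \mathcal W\lesssim A^2\Big[\sqrt{\varepsilon_{\rm FM}}+\big(K^3\varepsilon_{\rm raw}\big)^{1/5}\Big].$$

*Proof of Theorem 5.4.* For the first bound, use the last plan of the preceding proof with $m=\lceil A/\eta\rceil$, and bound every leaf by (6). Together with (10), this gives
$$D(0,1)\lesssim A\sqrt{\varepsilon_{\rm FM}}+K\eta+A^{3/2}\sqrt{\varepsilon_{\rm raw}}/\eta^2.$$
This also holds for $\eta>\frac14$ by (6). Optimizing $\eta$ proves the first bound.

For the second, it suffices to show that every $I=[s,t]$ of length $\ell$ and every $\eta>0$ satisfy
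$$D(I)\le A^2\big[F(I)+30K\eta\ell+15\,\eta^{-3/2}\sqrt{\varepsilon_{\rm raw}}\big].\tag{11}$$
We use the same induction as in Lemma 5.2. If $\ell\le4\eta$, apply (6). Otherwise, draw independently and uniformly $u$ from the middle third of $I$, $t'$ from $[t-\eta,t]$, and $s_i$ from $[s+i\eta,s+(i+1)\eta]$ for $i\ge0$.

Trim to $[s_0,t']$ and split at $u$. Then split $[s_i,u]$ at $s_{i+1}$ as long as $s_{i+1}<u$. The resulting leaves inside $[s_0,u]$ have length at most $2\eta$ and gain at most $A^2$. The internal nodes have gain at most $A$.

The triples $(s_i,s_{i+1},u)$ are uniform on boxes of volume $\eta^2\ell/3$ with disjoint interiors, and at most $\ell/\eta$ indices can occur. As in (10), their residuals have expected sum at most $\sqrt{3\varepsilon_{\rm raw}}\,\eta^{-3/2}$. Similarly, $\mathbb E\,r(s_0,u,t')\le\sqrt{\varepsilon_{\rm raw}}\,\eta^{-3/2}$. Some outcome therefore satisfies
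$$D(I)\le D(u,t')+A^2\big[F(I\setminus[u,t'])+6K\eta\ell+3\eta^{-3/2}\sqrt{\varepsilon_{\rm raw}}\big].$$
Apply the induction hypothesis to $[u,t']$, whose length is at most $2\ell/3$, with parameter $1.2\eta$. Since $1.2\cdot\frac23=0.8$ and $1.2^{-3/2}<0.8$, we obtain (11). ∎

## 6. Matching lower bounds in continuous time

We now construct models that are defined at all times. Sections 6.1 and 6.2 establish the dependence on $L$, and Section 6.3 establishes the exponents of the loss. We repeatedly use the fact that a normalized residual is pointwise at most $2\sup|v|$.

### 6.1. Uniform splits

**Theorem 6.1 (Lower bound for uniform splits).** Let $L\ge C$ and $d\ge C\log L$. The Gaussian instance admits two $(L,C)$-regular models with $\mathcal W\ge\frac12$.

- **(a)** The first has $r\equiv0$ and $\varepsilon_{\rm FM}\lesssim L^{-2}$.
- **(b)** The second has $v_{t,t}\equiv b$ and $\varepsilon_{\rm raw}\le\varepsilon_{\rm U}\lesssim L^{-3}$. Moreover, $R(s,u,t)\lesssim1/L$ for every triple.

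*Proof of Theorem 6.1.* Let $\zeta\le\frac14$ be a power of two comparable to a sufficiently large constant times $1/L$. Apply Lemma 4.3 with $a=1$, $\lambda_*=\zeta$ and $p=\zeta^3$. Since $g_\zeta$ does not depend on coordinate $0$, the maps $\Gamma_\tau(x)=x+\tau g_\zeta(x)e_0$ form a flow.

Fix smooth nondecreasing functions $\alpha,\beta$ from $[0,1]$ onto $[0,1]$, with $\alpha=1$ on $[\frac13,1]$ and $\beta=0$ on $[0,\frac23]$. Write $\Delta\alpha=\alpha(t)-\alpha(s)$, and likewise $\Delta\beta$. Define
$$X^0_{s,t}=\Gamma_{\Delta\beta}\circ S_{\zeta\Delta\alpha}.$$
This model writes a watermark early and responds to it late. In the fourfold composition $X^0_{u,t}\circ X^0_{s,u}$, one of the two middle factors is the identity. Hence $r\equiv0$. Its velocity is
$$v^0_{s,t}(x)=\frac{\zeta\Delta\alpha}{t-s}\int_0^1\xi(S_{\tau\zeta\Delta\alpha}x)\,d\tau+\frac{\Delta\beta}{t-s}\,g_\zeta(S_{\zeta\Delta\alpha}x)\,e_0,$$
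extended continuously to $s=t$.

The divided differences are bounded and Lipschitz in $(s,t)$. The functions $\xi$ and $g_\zeta$ are bounded and $O(1/\zeta)$-Lipschitz, and their arguments move at speed $O(\zeta)$ as $s$ or $t$ varies. Thus $v^0$ is bounded by a constant, $L$-Lipschitz in space, and $O(1)$-Lipschitz in time.

On $G$ we have $|v^0_{t,t}|\lesssim\zeta$, so $\varepsilon_{\rm FM}\lesssim\zeta^2$. The map $X^0_{0,1}$ increases coordinate $0$ by at least $1$ on $G$ and never decreases it. Therefore $\mathcal W\ge1-p\ge\frac12$, which proves (a).

For (b), set
$$v_{s,t}=\min\big(1,(t-s)/\zeta\big)\,v^0_{s,t}.$$
Then $v_{t,t}\equiv0$, and $X_{0,1}$ is unchanged. Only jumps shorter than $\zeta$ are modified, and each changes by at most $\zeta|v^0|$. We examine the unnormalized residual at an input $x\in G$ in three cases, which cover all triples.

1. Suppose $t-s\le\frac13$ and $s\ge\frac13$. All three jumps fix $x$, so the residual is zero.
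2. Suppose $t-s\le\frac13$ and $t\le\frac23$. All three velocities are $O(\zeta)$ everywhere, and the unmodified jumps are $\frac32$-Lipschitz. The residual is $O(\min(\zeta(t-s),\zeta^2))$.
3. Suppose $t-s>\frac13$. The residual vanishes unless $\min(u-s,t-u)<\zeta$. By cases 1 and 2, modifying the first jump moves its output by $O(\zeta^2)$, which the second jump amplifies by $O(1/\zeta)$. Modifying the second jump costs $O(\zeta)$. The residual is $O(\zeta)$.

Inputs outside $G$ contribute $O(p)$ to $R^2$. Hence $R\lesssim\zeta$ for every triple. In case 3, the condition on $u$ has probability at most $6\zeta$, so
$$\varepsilon_{\rm U}\lesssim p+\int_0^1\zeta^2\min(1,\zeta/h)^2\,dh+\zeta^3\lesssim\zeta^3.$$
Finally, cases 1 and 2 give $\|v^0_{s,t}(Y_s)\|\lesssim\zeta$ when $t-s\le\zeta$. The cutoff has slope $1/\zeta$ there, so it increases $K$ by only a constant. ∎

**Corollary 6.2 (Regularity of the instantaneous velocity is insufficient).** Fix any probability law on triples $s<u<t$. There are models with $v_{t,t}\equiv b\equiv0$ and $\mathcal W\ge\frac12$ for which $\mathbb ER^2$ is arbitrarily small. They can be chosen with bounded $K$ in growing dimension, or with $L=0$ in dimension one.

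*Proof of Corollary 6.2.* For the first choice, let $L\to\infty$ in Theorem 6.1(b). For the second, take $v_{s,t}\equiv\min(1,(t-s)/\eta)$. Then $\mathcal W=1$ and $R\le\mathbf 1\{\min(u-s,t-u)<\eta\}$. Let $\eta\to0$. ∎

Thus no choice of time sampling gives PSD a guarantee of the form stated in [1] for the Lagrangian and Eulerian losses. The failures in Theorem 6.1, and in Theorem 6.3 below, persist on a fixed neighborhood of $(s,t)=(0,1)$, because $K$ is bounded.

### 6.2. Midpoint splits

**Theorem 6.3 (Lower bound for midpoint splits).** Let $L\ge C$ and $d\ge C\log^2L$. For some $\zeta=L^{-\frac12\log_2L+O(1)}$, the Gaussian instance admits two $(L,C)$-regular models with $\mathcal W\ge\frac12$.

- **(a)** The first has $\varepsilon_{\rm M}\lesssim e^{-cd}$ and $\varepsilon_{\rm FM}\lesssim\zeta^2$.
- **(b)** The second has $v_{t,t}\equiv b$ and $\varepsilon_{\rm M}\lesssim\zeta^3$.

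*Proof of Theorem 6.3.* Let $n=\lfloor\log_2(cL)\rfloor\ge3$ for a sufficiently small $c$. Define
$$\lambda_0=1,\qquad \lambda_j=2^{-(n-j+2)}\lambda_{j-1}\quad(1\le j\le n),\qquad \zeta=2^n\lambda_n=2^{-n(n+1)/2}.$$
Then $\lambda_j\le4^{-j}$ and $2\zeta\le2^{-n-1}$. Apply Lemma 4.3 with $a=1$, $\lambda_*=\lambda_n$ and $p=e^{-cd}\le\zeta^3$.

Let $\Lambda$ be the piecewise linear function through $(0,0)$ and the points $(2^{-j},\lambda_j)$. For $h\in(0,1]$, put $\bar h=\min(h,\frac12)$, $\lambda=\Lambda(\bar h)$ and $\mu=\Lambda(2\bar h)$. Define
$$f_h=(1-g_\lambda)\,w_{\Lambda(h)}+g_\lambda T_{\lambda,\mu},\qquad X^0_{s,t}=\mathrm{id}+f_{t-s}.$$
A jump of length $h$ gives a typical input a watermark of size $\Lambda(h)$. If the input already carries that watermark, the jump enlarges it to size $\Lambda(2h)$.

*Consistency.* On $G$, we have $\mathrm{id}+f_h=S_{\Lambda(h)}$. For $h\le2^{-n-1}$, item 3 of Lemma 4.3 gives $T_{\lambda,\mu}=w_\lambda$, so $f_h=w_{\zeta h}$ everywhere. For $2^{-n-1}\le h\le\frac12$, item 4 gives $g_\lambda(S_\lambda x)=1$ when $x\in G$. In both cases,
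$$(\mathrm{id}+f_h)\circ(\mathrm{id}+f_h)(x)=S_{\Lambda(2h)}x\qquad(x\in G).$$
Every midpoint residual therefore vanishes on $G$.

*Regularity.* We bound $v^0=f_h/h$, its spatial Lipschitz constant and its derivative in $h$ on three ranges. For each $x$, the map $h\mapsto f_h(x)$ is locally Lipschitz, so almost-everywhere derivative bounds suffice.

For $h\le2^{-n-1}$,
$$v^0(x)=\zeta\int_0^1\xi(S_{\tau\zeta h}x)\,d\tau,$$
which also defines $v^0$ at $h=0$. Hence $|v^0|\le2\zeta$, $\operatorname{Lip}(v^0)\lesssim2^n$ and $|\partial_hv^0|\le2\zeta^2/\lambda_n\le2$.

Next let $h\in[2^{-j-1},2^{-j}]$ with $1\le j\le n$. Both $\lambda$ and $\mu$ are affine in $h$ on this interval. Their values at the endpoints give
$$\frac\mu\lambda\le\frac{\lambda_{j-1}}{\lambda_j}\le2^{n+3}h,\qquad \lambda'\le2^{j+1}\lambda_j,\qquad \mu'\le2^{j+1}\lambda_{j-1}.$$
By (5) and items 1 and 2 of Lemma 4.3,
$$\operatorname{Lip}(f_h)\lesssim\mu/\lambda\lesssim2^nh,\qquad |f_h|\le4\mu\lesssim h^2.$$
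We also have $|\partial_hg_\lambda|\le\lambda'/\lambda$ and $|\partial_hw_\lambda|\le4\lambda'$. Since $|\partial_\lambda S_\lambda^{-1}|\le8$ and $S_\mu$ is $\frac32$-Lipschitz, $|\partial_hT_{\lambda,\mu}|\le12\lambda'+4\mu'$. Consequently,
$$|\partial_hf_h|\lesssim\frac\mu\lambda\lambda'+\mu'\lesssim2^j\lambda_{j-1}\lesssim h.$$
Thus $|v^0|+|\partial_hv^0|\lesssim1$ and $\operatorname{Lip}(v^0)\lesssim2^n$.

For $h\ge\frac12$, we have $\lambda=2^{-n-1}$ and $\mu=1$, and only $w_{\Lambda(h)}$ varies with $h$. So $|f_h|\le4$, $|\partial_hf_h|\le8$ and $\operatorname{Lip}(f_h)\lesssim2^n$. By the choice of $n$, the model is $(L,C)$-regular.

*Losses.* The velocity is bounded by a constant and the residuals vanish on $G$, so $\varepsilon_{\rm M}\lesssim p$. Also $\varepsilon_{\rm FM}\le4\zeta^2$. Coordinate $0$ of $f_1$ equals $1$ on $G$ and is nonnegative everywhere, so $\mathcal W\ge\frac12$. This proves (a).

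For (b), multiply $v^0$ by $\min(1,h/\zeta)$. This makes $v_{t,t}\equiv0$, preserves $X_{0,1}$, and increases $K$ by at most $2$. A midpoint residual changes only when $t-s<2\zeta$, an event of probability at most $4\zeta$. On that event, all three velocities are bounded by $2\zeta$, so $R\le4\zeta$. Therefore $\varepsilon_{\rm M}\lesssim\zeta^3+p\lesssim\zeta^3$. ∎

Parts (a) of Theorems 6.1 and 6.3 match the factor $A$ in Theorem 5.3, and parts (b) match the factor $A^3$. The match is up to a constant for uniform splits and up to $L^{O(1)}$ for midpoint splits. Theorem 6.1 matches the first bound of Theorem 5.4 in the same way.

### 6.3. The exponents of the loss

**Proposition 6.4 (The exponents $\frac14$ and $\frac15$ are optimal).** For every $\eta\in(0,\frac12)$, the one-dimensional Gaussian instance admits two $(0,1)$-regular models with $\varepsilon_{\rm FM}=0$ and $\mathcal W=\eta$. The first has $\varepsilon_{\rm U},\varepsilon_{\rm M}\le\eta^4$. The second has $\varepsilon_{\rm raw}\le\eta^5$.

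*Proof of Proposition 6.4.* First take $v_{s,t}\equiv(t-s-1+\eta)_+$. Then $R\le\eta$, and $R$ vanishes unless $t-s>1-\eta$. That event has probability $\eta^2$.

Next take $v_{s,t}\equiv\min(t-s,\eta)$. A jump of length $h$ translates by $\eta h-h(\eta-h)_+$, and the last term lies in $[0,\eta^2/4]$. So $r\le\eta^2/2$, and $r$ vanishes unless $\min(u-s,t-u)<\eta$. Such triples have volume at most $\eta$. In both models, $X_{0,1}$ is translation by $\eta$. ∎

## 7. Conclusion

We determined when the progressive self-distillation loss controls the Wasserstein error. Regularity of the instantaneous velocity is insufficient, while Lipschitz regularity of the whole model suffices. The error is then of order $\varepsilon^{1/4}$ for the normalized losses and $\varepsilon^{1/5}$ for the unnormalized one. Drawing the split time uniformly, instead of taking the midpoint, reduces the worst-case amplification from quasi-polynomial to linear in the Lipschitz constant.

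These results describe what a loss value certifies. They do not show that gradient descent produces watermarking models, and it would be useful to test trained shortcut models for this behavior. Two quantitative questions also remain. Our lower bounds establish the dependence on $L$ and the exponent of $\varepsilon$ separately, so the optimal joint dependence on $(L,K,\varepsilon)$ is not determined. The quasi-polynomial lower bound uses dimension of order $\log^2L$, and the midpoint amplification in a fixed dimension may be smaller.
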